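\documentclass[pre,a4paper,amssymb,amsmath]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Arbitrary size dependence of splay--state stability in pulse--coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N$ leaky integrate-and-fire neurons globally coupled by $\alpha$-pulses, the stability of the splay state is obtained from mean-field theory and an expansion in $1/N$. We prove that this scheme cannot be extended to general pulses. Given a suprathreshold drive, a nonzero coupling $g<1$ and {\it any} set $S$ of sizes $N\ge2$, we construct a nonnegative, infinitely differentiable pulse of finite duration, independent of $N$, such that the mean-field state is linearly stable while the splay state is stable exactly for $N\in S$. Another such pulse makes every finite network unstable, with a number of stable oscillatory modes that grows as slowly as desired; this is optimal. Up to finitely many sizes, both behaviours occur arbitrarily close to every mean-field stable excitatory $\alpha$-pulse. In these examples the growth rates are smaller than any power of $1/N$. Rates of order $1/N^2$ occur for an excitatory $\alpha$-pulse followed by a weaker echo, with a delay incommensurate with the period. In an explicit, mean-field stable parameter range, the unstable sizes then have a positive density, which we compute.
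\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of neural networks is developed for infinitely many neurons, in the expectation that a large network behaves in nearly the same way. A simple test of this expectation is the splay state, in which identical, globally coupled neurons fire in turn at equal intervals. Its mean-field spectrum was found by Abbott and van Vreeswijk \cite{abbott}. The eigenvalues accumulate on the imaginary axis, so that finite-size corrections, however small, may decide the stability.

Zillmer, Livi, Politi and Torcini \cite{zillmer} studied this question for leaky integrate-and-fire (LIF) neurons with pulses $\alpha^2te^{-\alpha t}$. They separated the long wavelengths, described by the mean field, from the short wavelengths, whose exponents are of order $1/N^2$ at fixed pulse-width. They found that expansions of first and second order in $1/N$ can give these exponents the wrong sign. For narrow pulses they identified the ratio between interspike interval and pulse-width as the relevant parameter. They asked what happens for other pulse shapes and with delays, and how to decide the exact stability of large finite networks.

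Later work carried the expansion further. Calamai, Politi and Torcini \cite{calamai} computed the $1/N^2$ term for LIF neurons and found it stabilizing for excitatory coupling. Olmi, Politi and Torcini \cite{olmi12} extended the calculation to generic discontinuous velocity fields. In Ref.~\cite{olmi14} the decay of the spectrum was related to the smoothness of the pulse, for pulses generated by a linear differential equation. The closest precedents of the present results are two numerical observations in Ref.~\cite{calamai}. For a steep velocity field, the exponent of the shortest wavelength changes sign as $N$ grows. For a field with an additional jump, the spectrum widens into a band that may contain unstable modes.

In this paper we determine how much mean-field stability says about finite LIF networks when the pulse shape is left free. It forces each fixed mode to be stable once $N$ is large. On the set of stable sizes, however, it imposes no restriction: every subset of $\{2,3,\dots\}$ is realized by a smooth pulse, which depends on the set, the drive and the coupling, but not on $N$ (Theorem~\ref{th1}). The coupling can be excitatory or inhibitory and need not be weak. Nor is there any lower bound on the rate at which modes become stable. For excitatory coupling, and apart from finitely many sizes, the pulse can be taken arbitrarily close to a mean-field stable $\alpha$-pulse (Theorem~\ref{th2}). For these pulses all the corrections in powers of $1/N$ vanish, so that no order of that expansion detects the instability.

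The mechanism is the following. The coupling moves the frequency of mode $k$ slightly away from the $k$th harmonic of the firing frequency. A network of $N$ neurons cannot distinguish the harmonics $k$ and $k-N$. The displaced mode therefore feels the {\it slope} of the synaptic transfer function at the harmonic $k-N$. These slopes can be assigned freely, and we use them to store the set of stable sizes.

The resulting instabilities are extremely weak, as they must be for a smooth, mean-field stable pulse. We therefore also analyze an example that needs no tuning, an $\alpha$-pulse followed by an echo after a time $d$. Its leading exponent is of order $1/N^2$, as in Ref.~\cite{zillmer}. Under the conditions of Theorem~\ref{th3}, the sign is determined by the distance of $Nd/T$ from the integers, where $T$ is the period.

Section II introduces the model and its exact characteristic equation, and locates the spectrum for large $N$. Section III contains the construction of the smooth pulses. Section IV treats the echo. Section V discusses the scope of the results.

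\section{The model}

The membrane potentials obey
\begin{equation}\label{model}
\dot x_i=a-x_i+gE(t),\qquad E(t)=\frac1N\sum_n p(t-t_n),\qquad i=1,\dots,N .
\end{equation}
A neuron that reaches $x_i=1$ emits a spike and is reset to $0$, and the $t_n$ are the spike times of the whole network. Throughout, $a>1$, $g<1$ and $g\neq0$ are fixed.

Fix also $0<\gamma<1$. A {\it pulse} is a function $p\ge0$ on $\mathbb R$ that vanishes for $t\le0$, has unit area, and satisfies
\[
\|p\|:=\|e^{\gamma t}p\|_{H^1(\mathbb R)}<\infty .
\]
It is {\it smooth} if it belongs to $C_c^\infty(0,\infty)$. When the $\alpha$-pulse $p_\alpha(t)=\alpha^2te^{-\alpha t}$, $t\ge0$, is involved, we take $\gamma<\alpha$. With a hat denoting the Laplace transform, put
\begin{equation}\label{psi}
\eps(t)=\int_0^te^{-(t-t')}p(t')\,dt',\qquad
\psi(\lambda)=\lambda\hat\eps(\lambda)=\frac{\lambda\,\hat p(\lambda)}{1+\lambda}.
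\end{equation}
Thus $\psi$ is the transform of $\eps'=p-\eps$. The quantities $\sup|p|$, $\sup|\eps'|$ and $\int e^{\gamma t/2}(|\eps'|+|\eps''|)\,dt$ are all $O(\|p\|)$. We shall often use the elementary estimate
\begin{equation}\label{riemann}
\Big|\tau\sum_{m\in\mathbb Z}F(t+m\tau)-\int F\Big|\le\tau\|F'\|_{L^1}.
\end{equation}

\subsection{Event-driven map}

We use the spike times as variables, as in Refs.~\cite{gerstner,bressloff}. The function $X(t)=a+(g/N)\sum_n\eps(t-t_n)$ solves Eq.~(\ref{model}) without resets. If the neurons fire in cyclic order, the one that fires at $t_n$ was reset at $t_{n-N}$, so that
\begin{equation}\label{map}
X(t_n)-e^{-(t_n-t_{n-N})}X(t_{n-N})=1 .
\end{equation}
A {\it splay state} is an orbit of this kind with $t_n=n\tau$. Its period $T_N=N\tau$ satisfies
\begin{equation}\label{period}
P(T_N)=g\,I(T_N/N),\qquad P(t)=\frac{t}{e^t-1}-(a-1)t,\qquad I(\tau)=\tau\sum_m\eps(m\tau).
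\end{equation}
Since $P(0^+)=1$ and $P'\le-(a-1)$, the equation $P(T)=g$ has a unique positive solution $T$, the mean-field period. We write $\omega_k=2\pi k/T$.

Let $V(p)=\|p'\|_{L^1}+\|(t\eps)''\|_{L^1}$. Equation (\ref{riemann}) gives $|I(\tau)-1|\le\tau V$. It also gives $|I'(\tau)|\le V$, because $I'(\tau)=\sum_m(t\eps)'(m\tau)$ and $(t\eps)'$ has zero integral. If $V/N$ is small, $P(t)-gI(t/N)$ therefore decreases from $1-g>0$ with slope at most $-(a-1)/2$. It has exactly one zero, and this zero is close to $T$. The corresponding field satisfies $|E-1/T_N|\le V/N$, so $a-1+gE$ is close to $a-1+g/T=1/(e^T-1)>0$. The potentials then increase strictly, and no threshold is crossed prematurely. This proves the following.

\begin{lemma}\label{l1}
There is $c_0=c_0(a,g)>0$ such that, if $V(p)\le c_0N$, the network has exactly one splay state, up to time shifts and relabelling. It crosses the threshold with positive velocity, $T/2\le T_N\le2T$, and
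\begin{equation}\label{shift}
|T_N-T|\le\frac{2|g|}{a-1}\,|I(T/N)-1|=O(V/N).
\end{equation}
\end{lemma}

\subsection{Linear stability}

Perturb the spike times by $\delta t_n=\mu^n$, and write the Floquet multiplier as $\mu=e^{\lambda T/N}$. The exponent per unit time is then $\zeta\lambda$, where $\zeta=T/T_N$. On the splay state $X(t_n)=1/(1-e^{-T_N})$, and the variation of $X(t_n)$ is $\mu^nW$, with $W=(g/N)\sum_{m\ge1}\eps'(m\tau)(1-\mu^{-m})$. The linearization of Eq.~(\ref{map}) is thus
\[
(1-e^{-T_N-\lambda T})\,W+\frac{1-e^{-\lambda T}}{e^{T_N}-1}=0 .
\]
For $\re\lambda>-1/2$ this is equivalent to $D_N(\lambda)=0$, where
\begin{gather}
D_N(\lambda)=R(\lambda;T_N)+g\,[\psi_N(0)-\psi_N(\lambda)],\label{DN}\\
R(\lambda;t)=\frac{t\,(1-e^{-\lambda T})}{(e^t-1)(1-e^{-t-\lambda T})},\qquad
\psi_N(\lambda)=\tau\sum_{m\ge1}\eps'(m\tau)e^{-\lambda mT/N}.\nonumber
\end{gather}
Zeros of $D_N$ are counted modulo $i\omega_N$. They are symmetric under conjugation, and $\lambda=0$ is the zero due to time shifts. With $R(\lambda)=R(\lambda;T)$, the limit $N\to\infty$ gives
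\[
D_\infty(\lambda)=R(\lambda)-g\psi(\lambda).
\]
The equation $D_\infty=0$ is the mean-field equation of Refs.~\cite{abbott,zillmer}, with $\hat p$ in place of $\alpha^2/(\alpha+\lambda)^2$.

The splay state is {\it stable} if the only zero of $D_N$ with $\re\lambda\ge0$ is a simple zero at the origin. The same condition on $D_\infty$ defines a {\it mean-field stable} pulse. We denote by $u(N)$ the number of zeros with $\re\lambda>0$, and call the state {\it unstable} if $u(N)>0$. For a smooth pulse, sufficiently old spikes cancel from Eq.~(\ref{map}). That equation then defines a smooth finite-dimensional map for the interspike intervals, and the two conditions imply, respectively, asymptotic stability and instability of its fixed point.

For all the pulses used in Secs.~III and IV, $\psi=O(|\lambda|^{-2})$ on vertical lines, and Poisson summation gives
\begin{equation}\label{poisson}
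\psi_N(\lambda)=\sum_{j\in\mathbb Z}\psi\big(\zeta(\lambda+i\omega_{jN})\big),\qquad
I(T/N)-1=\sum_{j\ne0}\frac{\psi(i\omega_{jN})}{i\omega_{jN}} .
\end{equation}

Fix $0<\rho<\min(\gamma/8,\pi/4T)$ and let $\Delta_k$ be the disc $|\lambda-i\omega_k|<\rho$. On $\re\lambda\ge-2\rho$ the functions $D_N$ are holomorphic, and bounded uniformly in $N$ and in bounded sets of pulses. The function $R$ is bounded away from zero there, outside the discs. It has a simple zero at the centre of each disc, with
\[
R'(i\omega_k)=R_1:=\frac{T^2}{4\sinh^2(T/2)} .
\]
Suppose that $|D_N'(i\omega_k)|\ge R_1/2$ and that $|D_N(i\omega_k)|$ is small. Rouch\'e's theorem, applied to $D_N$ and its linear Taylor polynomial, then yields a zero
\begin{equation}\label{newton}
\lambda_{N,k}=i\omega_k-\frac{D_N(i\omega_k)}{D_N'(i\omega_k)}+O\big(|D_N(i\omega_k)|^2\big),
\end{equation}
with constants independent of $N$ and $k$. We call it {\it mode} $k$. Besides $k=0$ there are $N-1$ values of $k$ modulo $N$, and by symmetry it suffices to consider $1\le k\le N/2$.

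\subsection{The spectrum of large networks}

Let $p_0$ be mean-field stable, let $\|p-p_0\|\le1$, and let $N$ be large. Consider the half-strip $\re\lambda\ge-2\rho$, $|\im\lambda|\le3\omega_N/4$. Summation by parts gives $(1-e^{-\lambda T/N})\psi_N(\lambda)=O(1/N)$, while $|1-e^{-\lambda T/N}|\ge2T|\im\lambda|/(3\pi N)$. Moreover $\psi_N=O(1/\re\lambda)$ for $\re\lambda>0$, because $\eps'$ is bounded. By Eqs.~(\ref{riemann}) and (\ref{shift}), $\psi_N(0)$ and $T_N-T$ are $O(1/N)$. Hence
\[
D_N(\lambda)=R(\lambda)+O\Big(\frac1N+\frac1{1+|\lambda|}\Big)
\]
in the half-strip, and the same holds for $N=\infty$.

Choose $K_0$ large. For $K_0<|k|\le N/2$, Rouch\'e's theorem gives exactly one zero in $\Delta_k$, and Cauchy's estimate shows that Eq.~(\ref{newton}) applies to it. Every other zero with $\re\lambda\ge-2\rho$ and $|\im\lambda|\le\omega_N/2$ satisfies $|\lambda|\le\omega_{K_0}+\rho$. On this bounded set, Eq.~(\ref{riemann}) shows that $D_N$ converges uniformly to the function $D_\infty$ of $p_0$, as $N\to\infty$ and $p\to p_0$. That function has finitely many zeros there, all in $\re\lambda<0$ except the simple zero at the origin. Hurwitz's theorem now gives the following.

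\begin{lemma}\label{l2}
Let $p_0$ be mean-field stable. For every large enough $K_0$ there are $N_0$, $\rho_0>0$ and a neighbourhood $\mathcal U$ of $p_0$ such that the following holds for pulses in $\mathcal U$ and $N_0\le N\le\infty$. Each disc $\Delta_k$ with $K_0<|k|\le N/2$ contains exactly one zero of $D_N$. It obeys Eq.~(\ref{newton}), with a constant independent of $K_0$. The only other zero with $\re\lambda\ge-\rho_0$ is a simple zero at the origin.
\end{lemma}

In particular $u(N)\le N-1-2K_0$ for $N\ge N_0$. Since $K_0$ is arbitrary, every mean-field stable pulse satisfies
\begin{equation}\label{necessary}
N-u(N)\to\infty\qquad(N\to\infty).
\end{equation}

\section{Smooth pulses}

In this section we show that the set of stable sizes is arbitrary and that Eq.~(\ref{necessary}) cannot be improved. The construction is expressed through the numbers
\[
A_k=-g\psi(i\omega_k),\qquad B_k=-g\psi'(i\omega_k).
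\]
They depend linearly on $p$ and satisfy $A_0=0$, $A_{-k}=\bar A_k$, $B_{-k}=\bar B_k$.

\subsection{Assigning values and slopes}

Let $b$ be the uniform probability density on $[0,T]$. Its transform $\hat b=(1-e^{-\lambda T})/(\lambda T)$ vanishes at $i\omega_k$ for $k\ne0$. Take a smooth probability density $\phi$ with compact support and put $\chi=b*b*\phi$. Then $\hat\chi(0)=1$, and $\hat\chi$ has double zeros at the other harmonics. This device is standard in spline approximation \cite{strang}. Consider
\[
q(t)=\sum_{k\ne0}\big[v_k\chi(t)+v'_k\chi'(t)\big]e^{i\omega_kt},\qquad v_{-k}=\bar v_k,\quad v'_{-k}=\bar v'_k .
\]
This function is real, and $\hat q(0)=0$, $\hat q(i\omega_k)=v_k$, $\hat q\,'(i\omega_k)=v'_k+v_k\hat\chi'(0)$. By Eq.~(\ref{psi}), the map $(v_k,v'_k)\mapsto(A_k,B_k)$ is triangular, with an inverse bounded uniformly in $k\neq0$. Parseval's identity then gives the following.

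\begin{lemma}\label{l3}
Let $J\subset(0,\infty)$ be an open interval longer than $2T$. Any rapidly decreasing data $(A_k,B_k)_{k\ge1}$ are realized by a real smooth function $q$ of zero area, supported in a fixed compact subset of $J$. For every integer $\ell\ge0$,
\[
\|q\|_{H^\ell}^2\le C_\ell\sum_{k\ge1}k^{2\ell}\big(|A_k|^2+|B_k|^2\big).
\]
\end{lemma}

\subsection{Short wavelengths}

Let $K\ge0$. Let $p_*$ be a smooth pulse that is positive on an open interval $J$ longer than $2T$ and has $A_k=B_k=0$ for all $k>K$. For each $k>K$ choose two signs $s_k,\sigma_k$ and an integer $M_k\ge k-1$. For $0<\eta\le1$ set
\[
y_k=\eta\,s_k4^{-k},\qquad\theta_k=\tfrac12\eta\,4^{-M_k},\qquad
\delta_k=(\theta_{K+1}\cdots\theta_k)^{2k}.
\]
Since $\theta_k\le\eta/2$, these numbers satisfy
\begin{equation}\label{scales}
\delta_k\le\eta\theta_k,\qquad\delta_{k+1}\le\eta\theta_k\delta_k,\qquad\sum_{m\ge k}\delta_m\le2\delta_k .
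\end{equation}
Let $q_\eta$ be given by Lemma~\ref{l3}, with zero data for $k\le K$ and with
\begin{equation}\label{data}
A_k=\delta_k\Big(\frac{\theta_k-\sigma_ky_k}{R_1}+i\sigma_k\Big),\qquad B_k=iy_k\qquad(k>K).
\end{equation}
The data are $O(\eta4^{-k})$, so $q_\eta$ and each of its derivatives are $O(\eta)$. For small $\eta$, $p_\eta=p_*+q_\eta$ is therefore a smooth pulse.

We now compute mode $k$ of $p_\eta$ for $K<k\le N/2$. We assume $V(p_*)\le c_0N/2$, so that Lemma~\ref{l1} applies for small $\eta$. All constants below are independent of $N$, $k$ and $\eta$.

Since $N\ge k+1$, Eqs.~(\ref{shift}), (\ref{poisson}) and (\ref{scales}) give $\zeta-1=O(\delta_N)=O(\delta_{k+1})$. The function $\psi$ and its derivatives decrease rapidly on the imaginary axis, uniformly in $\eta$. Replacing $\zeta$ by $1$ in Eq.~(\ref{poisson}) and in its derivative thus costs $O(\delta_{k+1})$, and
\begin{equation}\label{alias}
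D_N(i\omega_k)=\sum_j(A_{k+jN}-A_{jN})+O(\delta_{k+1}),\qquad
D_N'(i\omega_k)=R_1+\sum_jB_{k+jN}+O(\delta_{k+1}).
\end{equation}

Suppose first that $k<N/2$. The moduli $|k+jN|$ are the distinct integers $k<N-k<N+k<2N-k<\cdots$. The first sum in Eq.~(\ref{alias}) is then $A_k+O(\delta_{k+1})$. The second is $iY$, where
\[
Y=y_k-y_{N-k}+e,\qquad|e|\le\sum_{m\ge N+k}|y_m|\le\tfrac1{12}|y_{N-k}| .
\]
Equation (\ref{newton}) gives $\lambda_{N,k}-i\omega_k=-A_k/(R_1+iY)+O(\delta_{k+1}+\delta_k^2)$. When Eq.~(\ref{data}) is inserted, $y_k$ cancels from the numerator of the real part. By Eq.~(\ref{scales}) we obtain
\begin{equation}\label{key}
\re\lambda_{N,k}=-\frac{\delta_k}{R_1^2+Y^2}\,\big(\theta_k-\sigma_ky_{N-k}+\sigma_ke\big)+O(\eta\,\theta_k\delta_k).
\end{equation}
For $N=\infty$ the same formula holds with $y_{N-k}=e=0$. For $N=2k$ the indices $k+jN$ come in opposite pairs, so the two sums in Eq.~(\ref{alias}) are $2\re A_k+O(\delta_{k+1})$ and $0$. Equation (\ref{key}) then holds with $Y=e=0$ and with its main term doubled.

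The ratio $|y_{N-k}|/\theta_k$ is at least $2$ if $N-k\le M_k$, and at most $1/2$ otherwise. If $N-k\le M_k$ and $\sigma_k=s_{N-k}$, the bracket in Eq.~(\ref{key}) is therefore at most $-5\theta_k/6$. In every other case it is at least $11\theta_k/24$. A single small $\eta$ makes the error term negligible for all $N$ and $k$ at once, and we have proved the following.

\begin{lemma}\label{l4}
For all small enough $\eta$, the pulse $p_\eta$ has the following property. If $2V(p_*)/c_0\le N\le\infty$ and $K<k\le N/2$, then $D_N$ has a zero $\lambda_{N,k}\in\Delta_k$. Its real part is positive if
\begin{equation}\label{rule}
N-k\le M_k\quad\text{and}\quad\sigma_k=s_{N-k},
\end{equation}
and negative otherwise. In particular it is negative for $N=\infty$.
\end{lemma}

We shall use two choices of the parameters.

{\it Choice (a).} Let $S\subset\{2,3,\dots\}$. Put $s_{K+1}=1$ and proceed recursively according to the table
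\[
\begin{array}{cc|ccc}
2k&2k+1&s_{k+1}&\sigma_k&M_k\\ \hline
\in S&\in S&s_k&s_k&k-1\\
\notin S&\in S&s_k&s_k&k\\
\notin S&\notin S&s_k&s_k&k+1\\
\in S&\notin S&-s_k&-s_k&k+1
\end{array}
\]
In each row, Eq.~(\ref{rule}) holds for a size $N\ge2k$ exactly when $N\in\{2k,2k+1\}\setminus S$. Among the modes $k>K$, only $k=\lfloor N/2\rfloor$ can thus be unstable, and it is so exactly when $N\notin S$. For even $N$ this is the $\pi$-mode of Ref.~\cite{zillmer}.

{\it Choice (b).} Let $f(N)\ge1$ tend to infinity. Take all signs positive, and take $M_k\ge k+1$ so large that $f(N)\ge2k+1$ for all $N>M_k$. Mode $\lfloor N/2\rfloor$ is then unstable whenever $\lfloor N/2\rfloor>K$. A mode $k>K$ can be stable only if $N>M_k$, and hence only if $2k+1\le f(N)$.

\subsection{Networks of all sizes}

To control every size we need a pulse $p_*$ with $K=0$ whose remaining spectrum is stable, uniformly in $N$. Let $\phi$ be supported in $(0,T)$. Let $w_L(t)=(2/L)(1-t/L)$ on $[0,L]$, and zero elsewhere. We take
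\[
p_*=b*b*\phi*w_L
\]
with $L>6T$ large. This smooth pulse is positive on $(3T,6T)$ and has $A_k=B_k=0$ for all $k\ne0$.

Write $\eps=h*w_L$, where $h$ is smooth, independent of $L$, and exponentially decaying together with its derivatives. Then $(t\eps)''=(th)'*w_L'+h*(tw_L)''$. The measures $w_L'$ and $(tw_L)''$ have total variation $4/L$ and $8/L$. Thus $V(p_*)=O(1/L)$, and we take $L$ so large that $V(p_*)\le c_0/2$. Lemmas~\ref{l1} and \ref{l4} then apply to all $N$, and Eq.~(\ref{poisson}) shows that $T_N=T$ for $p_*$.

Let $e_T$ be the probability density $e^{-t}/(1-e^{-T})$ on $[0,T]$. A direct calculation gives
\begin{equation}\label{Rfact}
R(\lambda)\,\hat e_T(\lambda)=R_1\frac{\lambda\,\hat b(\lambda)}{1+\lambda}.
\end{equation}
The pulse $p_*$ therefore has $\psi=R\hat\nu/R_1$, where $\nu=e_T*b*\phi*w_L$. As $R$ has period $i\omega_1$, its characteristic function factorizes:
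\[
D_N^*=R\,(1-\kappa H_N),\qquad\kappa=\frac g{R_1},\qquad
H_N(\lambda)=\sum_j\hat\nu(\lambda+i\omega_{jN})=\tau\sum_m\nu(m\tau)e^{-\lambda m\tau},
\]
with $H_\infty=\hat\nu$. Since $\nu\ge0$ and $H_N(0)=1$, we have $|H_N|\le1$ for $\re\lambda\ge0$. We next bound $|1-\kappa H_N|$ from below in this half-plane.

If $g>0$, then $g=P(T)<T/(e^T-1)$. Hence $\kappa<(1-e^{-T})/T<1$, and $|1-\kappa H_N|\ge1-\kappa$.

If $g<0$, note that $\nu$ is an average of translates of $w_L$ by at most $3T$. Since $\tau\le T$ and $w_L$ has variation $4/L$,
\[
\tau\sum_{m\ge0}|\nu(m\tau)-w_L(m\tau)|\le16T/L .
\]
The sequence $a_m=w_L(m\tau)e^{-m\tau\re\lambda}$ is convex and eventually zero. For any such sequence, $a_0/2+\sum_{m\ge1}a_m\cos m\varphi\ge0$ for all $\varphi$ (Ref.~\cite{zygmund}, Chap.~V, Sec.~1). Therefore $\re H_N\ge-16T/L$, also in the limit $N=\infty$. For large $L$ this gives $|1-\kappa H_N|\ge1/2$.

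Now fix $L$. The derivatives $H_N'$ are uniformly bounded on $\re\lambda\ge-1$. After reducing $\rho$, the factor $1-\kappa H_N$ is thus bounded away from zero on $\re\lambda\ge-2\rho$, uniformly in $N$.

Passing from $p_*$ to $p_\eta$ changes $T_N$ by $O(\eta)$ and $\eps'(t)$ by $O(\eta e^{-t})$, while $\eps'$ and $\eps''$ are $O(e^{-t})$. Equation (\ref{DN}) then gives $D_N-D_N^*=O(\eta)$ on $\re\lambda\ge-2\rho$, uniformly in $N\le\infty$. By Rouch\'e's theorem, for small $\eta$ the function $D_N$ has exactly one zero in each $\Delta_k$ and no other zero in this half-plane. The zero in $\Delta_0$ is the origin. The others are those of Lemma~\ref{l4} and their conjugates.

Choice (a) now gives stability exactly on $S$. With choice (b), let $k$ be the largest stable mode, or $0$ if there is none. Then $u(N)\ge N-1-2k\ge N-f(N)$. Altogether we have proved the main result.

\begin{theorem}\label{th1}
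Let $a>1$, $g<1$ and $g\ne0$.

(a) For every set $S\subset\{2,3,\dots\}$ there is a smooth, mean-field stable pulse such that each network with $N\ge2$ has a unique splay state, which is stable if $N\in S$ and unstable if $N\notin S$.

(b) For every function $f\ge1$ with $f(N)\to\infty$ there is a smooth, mean-field stable pulse such that each network with $N\ge2$ has a unique splay state, which is unstable and has $u(N)\ge N-f(N)$.
\end{theorem}

By Eq.~(\ref{necessary}), part (b) is false whenever $f$ does not tend to infinity.

\subsection{Pulses close to the $\alpha$-function}

Let $0<g<1$ and suppose that $p_\alpha$ is mean-field stable. This is the stable region of the finite pulse-width phase diagram of Ref.~\cite{zillmer}. The data of $p_\alpha$ are
\[
A_k^\alpha=g\alpha^2\omega_k^{-2}+O(k^{-3}),\qquad B_k^\alpha=O(k^{-3}).
\]
Apply Lemma~\ref{l2} to $p_\alpha$. If a pulse in $\mathcal U$ has the same data as $p_\alpha$ at some $k>K_0$, Eq.~(\ref{newton}) gives $\re\lambda_{\infty,k}=-g\alpha^2/(R_1\omega_k^2)+O(k^{-3})$. We fix $K_0$ so large that this is negative.

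By truncating, shifting, mollifying and normalizing $p_\alpha$, we obtain smooth pulses $\tilde p$ with $\|\tilde p-p_\alpha\|$ as small as desired. Parseval's identity for the $T$-periodizations of $\tilde p-p_\alpha$ and $t(\tilde p-p_\alpha)$ shows that their data satisfy
\[
\sum_{k\ge1}k^2\big(|\tilde A_k-A_k^\alpha|^2+|\tilde B_k-B_k^\alpha|^2\big)\le C\|\tilde p-p_\alpha\|^2 .
\]
Take $K>K_0$. Use Lemma~\ref{l3}, with $J=(T,4T)$, to find $q$ such that $p_*=\tilde p+q$ has the data of $p_\alpha$ for $1\le k\le K$ and zero data for $k>K$. The lemma applies because the data of $\tilde p$ decrease rapidly. It gives
\[
\|q\|^2\le C\|\tilde p-p_\alpha\|^2+C\sum_{k>K}k^{-2}.
\]
Thus $p_*$ can be made arbitrarily close to $p_\alpha$. Since $p_\alpha$ is bounded below on $J$, $p_*$ is then a smooth pulse, positive on $J$.

For small $\eta$ the pulse $p_\eta$ lies in $\mathcal U$. Its mean-field modes are stable for $K_0<k\le K$ by the choice of $K_0$, and for $k>K$ by Lemma~\ref{l4}. By Lemma~\ref{l2} it is therefore mean-field stable. The finitely many modes with $K_0<k\le K$ remain stable for large $N$, by Hurwitz's theorem. The modes $k>K$ follow Eq.~(\ref{rule}), and choices (a) and (b) give the next result.

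\begin{theorem}\label{th2}
Let $a>1$ and $0<g<1$, and let $p_\alpha$ be mean-field stable. For every set $S$, every $\|\cdot\|$-neighbourhood of $p_\alpha$ contains a smooth, mean-field stable pulse for which the conclusion of Theorem~\ref{th1}(a) holds for all sufficiently large $N$. The same is true of Theorem~\ref{th1}(b), for every $f\ge1$ tending to infinity.
\end{theorem}

For any smooth pulse, Eqs.~(\ref{shift}) and (\ref{poisson}) show that $T_N-T$ and $D_N-D_\infty$ are $O(N^{-\ell})$ for every $\ell$, uniformly on the discs with $|k|\le N/2$. An expansion of the characteristic function in $1/N$, stopped at any order, thus returns $D_\infty$. For the pulses of Theorems~\ref{th1} and \ref{th2} it predicts stability, whatever the set $S$.

\section{Pulses with an echo}

We now take $0<g<1$ and
\begin{equation}\label{echo}
p(t)=(1-c)\,p_\alpha(t)+c\,p_\alpha(t-d),\qquad0<c<\tfrac12,\quad d>0 .
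\end{equation}
A fraction $c$ of each spike's input thus arrives through a second pathway with delay $d$. The transfer function is
\begin{equation}\label{psiecho}
\psi(\lambda)=\frac{\alpha^2}{\lambda^2}\,\frac{1-c+ce^{-\lambda d}}{(1+1/\lambda)(1+\alpha/\lambda)^2}.
\end{equation}

\subsection{Long wavelengths}

We first show that the pulse (\ref{echo}) is mean-field stable, for every delay, if
\begin{equation}\label{suff}
\kappa=\frac g{R_1}<\frac2\pi,\qquad\frac{(1+2\alpha)T}{\pi}+\arcsin\frac c{1-c}<\frac\pi2 .
\end{equation}
By Eq.~(\ref{Rfact}), $g\psi/R=\kappa\,\hat p\,\hat e_T/\hat b$. For $\lambda=i\omega$ with $|\omega|\le\pi/T$ we have $|\hat b|\ge2/\pi$, and hence $|g\psi/R|\le\pi\kappa/2<1$. For $|\omega|\ge\pi/T$, Eqs.~(\ref{psiecho}) and (\ref{suff}) keep $|\arg(-\psi)|$ uniformly below $\pi/2$. Moreover
\[
R(\lambda)=\frac T{e^T-1}-\frac T{e^{T(1+\lambda)}-1}
\]
has nonnegative real part for $\re\lambda\ge0$. The only zero of $D_\infty$ on the imaginary axis is therefore a simple zero at the origin.

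The two bounds on $\psi$ persist on every line $\re\lambda=x$ with small $x>0$. On such a line $R-\beta g\psi\neq0$ for all $0\le\beta\le1$. To its right, $|R|$ is bounded below and $\psi$ vanishes at infinity. The number of zeros there is thus independent of $\beta$, and it is zero for $\beta=0$. Letting $x\to0$ proves the claim.

For example, $a=3$ and $g=0.4$ give $T<1/4$ and $\kappa<0.41$. Since $1/\pi+\arcsin(12/13)<1.5$, condition (\ref{suff}) then holds for all $\alpha\le3/2$ and $c\le12/25$.

\subsection{Short wavelengths}

Assume from now on that the pulse is mean-field stable, so that Lemma~\ref{l2} applies. Equation (\ref{psiecho}) gives
\[
\psi(i\omega)=-\alpha^2\omega^{-2}(1-c+ce^{-i\omega d})+O(|\omega|^{-3}),\qquad\psi'(i\omega)=O(\omega^{-2}).
\]
By Eqs.~(\ref{shift}) and (\ref{poisson}), $T_N-T=O(N^{-3})$. Write the delay in units of the interspike interval as $d/\tau=n+\xi$, with $n$ an integer and $0\le\xi<1$. Put $x=k/N$, where $K_0<k\le N/2$. Then Eq.~(\ref{poisson}) gives $D_N'(i\omega_k)=R_1+O(k^{-2})$ and
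\[
D_N(i\omega_k)=\frac{g\alpha^2\tau^2}{4\pi^2}\Bigg[\sum_j\frac{1-c+ce^{-2\pi i(x+j)(n+\xi)}}{(x+j)^2}
-\sum_{j\ne0}\frac{1-c+ce^{-2\pi ij\xi}}{j^2}\Bigg]+O(k^{-3}).
\]
For $0\le\xi\le1$ we have the elementary Fourier series
\[
\sum_j\frac{e^{-2\pi i(x+j)\xi}}{(x+j)^2}=\frac{\pi^2(1-\xi+\xi e^{-2\pi ix})}{\sin^2\pi x},\qquad
\sum_{j\ne0}\frac{e^{-2\pi ij\xi}}{j^2}=\frac{\pi^2}3-2\pi^2\xi(1-\xi).
\]
Inserting them, and using Eq.~(\ref{newton}), we find
\begin{gather}
\re\lambda_{N,k}=-\frac{g\alpha^2\sinh^2(T/2)}{N^2}\,G_{N,k}+O(k^{-3}),\label{sw}\\
G_{N,k}=\frac{1-c+c\,\re\big[e^{-2\pi ikn/N}(1-\xi+\xi e^{-2\pi ix})\big]}{\sin^2\pi x}-\frac13+2c\,\xi(1-\xi).\nonumber
\end{gather}
For $c=0$ this is the spectrum obtained in Ref.~\cite{calamai}.

\subsection{Phase diagram}

Let $c\le12/25$ and let $d/T$ be irrational. Put $v=\sin^2\pi x$, $\vartheta=\min(\xi,1-\xi)$ and $z=\vartheta(1-\vartheta)$. The square bracket in $G_{N,k}$ has modulus $w=\sqrt{1-4zv}$, so
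\begin{equation}\label{envelope}
G_{N,k}\ge\Gamma(v,\vartheta):=\frac{1-c-cw}v-\frac13+2cz\ge\frac{1-2c}v-\frac13 .
\end{equation}
At the shortest wavelength,
\[
\Gamma(1,\vartheta)=\tfrac23-2c(1-\vartheta)^2 .
\]
This has the sign of $\vartheta-\vartheta_c$, where
\begin{equation}\label{thetac}
\vartheta_c=1-\frac1{\sqrt{3c}}\le\frac16 .
\end{equation}
Fix $\eta>0$. We consider the two sides of this threshold in turn.

Suppose that $\vartheta\ge\vartheta_c+\eta$, and let $\vartheta_0=\max(\vartheta_c,0)$. At $\vartheta_0$ we have $w\ge2/3$ for all $v\le1$, so
\[
v^2\,\partial_v\Gamma(v,\vartheta_0)=c\,\frac{1+w^2}{2w}-(1-c)\le\frac{25}{12}c-1\le0 .
\]
Hence $\Gamma(v,\vartheta_0)\ge\Gamma(1,\vartheta_0)\ge0$, and the last inequality is strict if $\vartheta_c<0$. Since $\Gamma$ increases with $z$ at a rate of at least $2c$, $\Gamma(v,\vartheta)$ is bounded below by a positive constant. Combined with the last bound in Eq.~(\ref{envelope}), this gives $G_{N,k}\ge c_1/v$ with $c_1>0$. As $N^2v\le\pi^2k^2$, Eq.~(\ref{sw}) yields $\re\lambda_{N,k}\le-c_2k^{-2}$ with $c_2>0$, provided $K_0$ is large. By Lemma~\ref{l2} the splay state is stable for large $N$. Its leading exponent lies between $-c_2(N/2)^{-2}$ and $\re\lambda_{N,\lfloor N/2\rfloor}=O(N^{-2})$.

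Suppose instead that $\vartheta\le\vartheta_c-\eta$. The ratio $n/N$ tends to the irrational number $d/T$. For any tolerance there is thus a fixed $\ell$ such that, for large $N$, the phases $e^{-2\pi ikn/N}$ with $N/2-\ell\le k\le N/2$ fill the unit circle to within that tolerance. For these modes $x\to1/2$. One of them therefore has $G_{N,k}\le\Gamma(1,\vartheta)+o(1)$, which is below a negative constant. By Eq.~(\ref{sw}), its exponent is at least a positive multiple of $N^{-2}$. For large $K_0$, Eqs.~(\ref{sw}) and (\ref{envelope}) also bound every exponent above by $O(N^{-2})$.

Finally, $d/\tau-Nd/T\to0$, and the numbers $Nd/T$ are equidistributed modulo $1$ by Weyl's theorem. Let $\Lambda_N$ denote the largest real part of a nontrivial Floquet exponent. We have proved the following.

\begin{theorem}\label{th3}
Let $a>1$, $0<g<1$ and $0<c\le12/25$, and let $d/T$ be irrational. Suppose that the pulse (\ref{echo}) is mean-field stable, as it is under condition (\ref{suff}). Let $\vartheta_N$ be the distance from $Nd/T$ to the nearest integer, and let $\vartheta_c$ be given by Eq.~(\ref{thetac}). For every $\eta>0$ there is $C$ such that, for all large $N$,
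\[
\vartheta_N\ge\vartheta_c+\eta\ \Longrightarrow\ -C\le N^2\Lambda_N\le-1/C,\qquad
\vartheta_N\le\vartheta_c-\eta\ \Longrightarrow\ 1/C\le N^2\Lambda_N\le C .
\]
For $c<1/3$ all large networks are therefore stable. For $1/3<c\le12/25$ the unstable sizes have density $2-2/\sqrt{3c}$, and the stable sizes have the complementary density.
\end{theorem}

At $c=12/25$, for instance, one third of all sizes are unstable.

\section{Conclusions and perspectives}

The description of the splay state begun in Ref.~\cite{zillmer} combines the mean-field spectrum with a few orders of an expansion in $1/N$. We have shown that its success depends on the form of the $\alpha$-pulse. The kink at the onset of that pulse produces the $\omega^{-2}$ tail of $\psi$, and this tail fixes the sign of the short-wavelength exponents. When the kink is smoothed away, the set of stable sizes can be anything. When a second kink is added, stability can be lost and regained infinitely often as $N$ grows. In both cases the pulse is fixed and the ratio between interspike interval and pulse-width tends to zero. No threshold on this ratio can therefore decide stability for general pulses.

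The pulses of Theorems~\ref{th1} and \ref{th2} are tuned to the period $T$. They mark the limit of what a general theory can assert, and we do not claim that they are typical. The echo requires no such tuning, but it produces only the quasiperiodic patterns of Theorem~\ref{th3}. We do not know whether every set of stable sizes can be realized with exponents of order $1/N^2$. It would also be interesting to know whether the same freedom can be obtained by keeping the $\alpha$-pulse and changing the velocity field.

\end{document}
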